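\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\title{Phase Monotonicity of Optimal Service Rates:\\ An Exact Condition When Costs and Cross Traffic Are Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study service rate control of a single exponential server with convex holding and effort costs. The input is a finite Markovian arrival process whose phase is observed. For Markov-modulated Poisson arrivals, Kumar, Lewis and Topaloglu proved that the optimal rate is non-decreasing in the phase when the phase process is stochastically monotone. We replace this hypothesis by a strictly weaker one and prove a converse.

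To each arrival stream we attach a matrix $d$, computable in polynomial time. If $k\ge d(i,j)$, the optimal rate with $n$ jobs in phase $i$ is at most the optimal rate with $n+k$ jobs in phase $j$, whatever independent and observed Markov-modulated cross traffic shares the server. This holds for finite discounted costs and, under stability and polynomial growth assumptions, for average costs. If $0\le k<d(i,j)$, then for every discount rate there are costs, and cross traffic of arbitrarily small mean rate, for which the inequality fails. For average costs the converse holds with a fluctuating price of effort in place of cross traffic. We do not claim necessity for an isolated stream with a constant price.
\end{abstract}

\section{Introduction}

This paper concerns a single server whose speed can be adjusted and whose arrivals are driven by an observed finite Markov chain, called the phase process. Waiting jobs incur a convex holding cost and speed incurs a convex effort cost. The controller minimizes either the discounted or the long-run average cost. A transmitter that trades power against delay for bursty traffic is the standard example. Such a transmitter may carry several independent streams, and the power it needs for a given speed may vary with the channel. It is therefore useful to know which properties of the optimal policy follow from the law of one stream alone.

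Kumar, Lewis and Topaloglu \cite{KLT} studied this problem for a Markov-modulated Poisson process (MMPP) with rates $\lambda_1\le\dots\le\lambda_L$. They gave a numerical example in which a higher phase calls for a lower speed. Their main result \cite[Theorem 3.4]{KLT} rules this out, under both criteria, when the phase process is stochastically monotone. Two questions remain. Can the hypothesis be weakened? And for a given stream, which comparisons between phases hold regardless of the costs and of the other traffic?

We answer both with one object, the \emph{lead matrix} $d$ of the stream. Run two copies of the stream from phases $i$ and $j$, coupled one transition at a time. Then $d(i,j)$ is the smallest head start, counted in jobs, with which the second copy can be kept from ever falling behind the first. Theorem \ref{thm:main} shows that the comparison
\[
\text{optimal rate at }(n,i)\ \le\ \text{optimal rate at }(n+k,j)\qquad\text{for all }n
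\]
holds in the discounted problem, for all costs and all independent Markov-modulated cross traffic, if and only if $k\ge d(i,j)$. The result covers any finite Markovian arrival process (MAP) with an irreducible phase process and a positive arrival rate. The matrix $d$ can be computed in polynomial time.

The condition for monotonicity in the phase is thus $d(s,s+1)=0$ for all $s$. It is weaker than stochastic monotonicity because an upward phase change in one copy may be matched with an \emph{arrival} in the other. For every $L\ge3$ and all distinct arrival rates, this yields monotone optimal policies for MMPPs to which the theorem of \cite{KLT} does not apply. The finite entries of $d$ below the diagonal give further information: they bound the effect of a higher phase by that of a fixed number of extra jobs.

The scope of the converse should be kept in mind. For discounted costs it adds light cross traffic to the given stream. If the stream is an MMPP, so is the superposition, and the counterexample lies in the model of \cite{KLT}. For average costs it uses an independently fluctuating price of effort. For a stream with no cross traffic and a constant price, we prove sufficiency only.

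Monotonicity in the queue length has a long history; see Crabill \cite{Crabill}, Stidham and Weber \cite{SW} and the monograph of Koole \cite{Koole}. Among later papers with modulated input, Xia, He and Alfa \cite{XHA} obtain bang-bang optimal controls for a MAP/M/1 queue, and Jiang et al.\ \cite{Jiang} study queue length thresholds for servers that can sleep. General sufficient conditions for monotone policies are given by Altman and Stidham \cite{AS}, Light \cite{Light} and Krishnamurthy \cite{Krish}. For comparisons between phases in the present model, the theorem of \cite{KLT} is the closest result we know.

Several of our tools are borrowed. The conjugate form of the optimality equation follows George and Harrison \cite{GH}, and the sufficiency proof is an induction of the kind used in \cite{Koole,KLT}. The order defined by $d$ is an instance of the maximal stochastically preserved subrelation of Leskel\"a \cite{Leskela}, known in computer science as a simulation preorder. Our computation of $d$ adapts the refinement algorithms of \cite{BEM,Leskela} and resembles the credit updates used for energy games \cite{Brim}. The use of unions and intersections of test sets in Section \ref{sec:tests} follows the logical characterization of simulation by Desharnais et al.\ \cite{DGJP}; see also \cite{CFKP}. The main new step is to show that the marginal costs of an optimally controlled queue can carry out all of these tests.

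Section \ref{sec:model} sets up the model. Section \ref{sec:structure} defines the lead matrix and proves the main theorem. Section \ref{sec:mmpp} gives explicit conditions and examples, and Section \ref{sec:conclusions} lists open questions. The Appendix contains the average cost theory that we need.

\section{Model Formulation}\label{sec:model}

The \emph{primary stream} is a MAP with phases $\cS=\{1,\dots,L\}$. In phase $s$, at rate $q_s(a,t)\ge0$, the phase becomes $t$ and $a\in\{0,1\}$ jobs arrive; we set $q_s(0,s)=0$. The phase process is irreducible and the mean arrival rate $\bar\lambda$ is positive. An MMPP with generator $Q$ has $q_s(1,s)=\lambda_s$, $q_s(0,t)=Q_{st}$ for $t\ne s$, and no other transitions.

The count and the phase form a Markov chain on $\Z\times\cS$ with generator
\[
Af(n,s)=\sum_{a,t}q_s(a,t)\,[f(n+a,t)-f(n,s)].
\]
We call $n$ the \emph{level} of $x=(n,s)$ and write $x+m=(n+m,s)$. Fix $\eta\ge2\max_s\sum_{a,t}q_s(a,t)$ and let $P=I+A/\eta$. This Markov kernel commutes with shifts of the level, never lowers the level, and has $P(x,x)\ge1/2$.

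A \emph{background} is an irreducible Markov chain on a finite set $\cE$, with generator $G$, independent of the primary stream. In background state $e$, further jobs arrive in a Poisson stream of rate $\gamma_e\ge0$, and effort has price $\kappa_e>0$. These further jobs are the \emph{cross traffic}, and $\bar\gamma$ is their mean rate. We say that the \emph{price is constant} if $\kappa_e=1$ for all $e$. Put
\[
Bf(n,e)=\gamma_e[f(n+1,e)-f(n,e)]+\sum_{e'}G_{ee'}f(n,e').
\]
On functions of $(n,s,e)$, the operator $A$ acts with $e$ fixed and $B$ acts with $s$ fixed.

All jobs join one infinite buffer and have independent exponential service requirements of mean one. The controller observes $(n,s,e)$, where $n\in\Z^+=\{0,1,\dots\}$ is the number of jobs. It chooses a rate $\mu\in[0,\bar u]$, with $\mu=0$ when $n=0$, and pays $h(n)+\kappa_ec(\mu)$ per unit time. As in \cite{KLT}, the function $c$ is strictly convex, strictly increasing and continuously differentiable with $c(0)=0$, while $h$ is convex, non-decreasing and unbounded with $h(0)=0$. By \emph{costs} we mean such a triple $(\bar u,c,h)$. A stationary policy is a function $\mu(n,s,e)$, and optimality refers to all non-anticipating policies and all initial states.

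The model of \cite{KLT} is the case of an MMPP with one background state, no cross traffic and a constant price. More generally, an MMPP with any constant-price background is an instance of that model, with phase $(s,e)$ and arrival rate $\lambda_s+\gamma_e$.

\subsection{The Discounted Cost Criterion}

Let $v_\alpha$ be the minimal expected cost with discount rate $\alpha>0$. We always assume that $v_\alpha$ is finite, which is automatic if $h$ grows polynomially. Define
\[
\phi_e(y)=\max_{0\le\mu\le\bar u}\{\mu y-\kappa_ec(\mu)\},
\]
and let $\psi_e(y)$ be the unique maximizer. The functions $\psi_e(y)$, $\phi_e(y)$ and $\bar uy-\phi_e(y)$ are non-decreasing and vanish at $y=0$. The \emph{marginal cost} is $y_\alpha(n,s,e)=v_\alpha(n,s,e)-v_\alpha(n-1,s,e)$ for $n\ge1$, and $y_\alpha(n,s,e)=0$ for $n\le0$.

We uniformize at rate $\nu=\bar u+\eta+\zeta$, where $\zeta=\max_e(\gamma_e-G_{ee})$. The resulting decision process has non-negative costs and compact action sets, and its data are continuous in the action. For such processes, value iteration started at zero increases to $v_\alpha$, the optimality equation holds, and a stationary policy is optimal exactly when it attains the minimum in every state \cite{FKZ}. Here the equation is
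\begin{equation}\label{eq:dcoe}
\alpha v_\alpha=h(n)-\phi_e(y_\alpha)+(A+B)v_\alpha ,
\end{equation}
so $\mu_\alpha=\psi_e(y_\alpha)$ is the unique optimal stationary policy.

Let $y_{\alpha,r}$ be the marginal cost of the $r$th iterate, and let $\Delta h(n)=h(n)-h(n-1)$. Then $y_{\alpha,0}=0$ and $y_{\alpha,r}\to y_\alpha$. Taking differences in the iteration gives, for $n\ge1$ and with $(s,e)$ suppressed,
\begin{align}
(\alpha+\nu)\,y_{\alpha,r+1}(n)={}&\Delta h(n)+\big[\bar u\,y_{\alpha,r}(n)-\phi_e(y_{\alpha,r}(n))\big]+\phi_e(y_{\alpha,r}(n-1))\nonumber\\
&+\eta Py_{\alpha,r}(n)+(\zeta+B)y_{\alpha,r}(n).\label{eq:iter}
\end{align}
The right side is non-decreasing in the function $y_{\alpha,r}$. In particular $y_{\alpha,r}\ge0$ for all $r$. In the limit, $y=y_\alpha$ satisfies
\begin{equation}\label{eq:marg}
\phi_e(y(n))-\phi_e(y(n-1))=\Delta h(n)+(A+B-\alpha)y(n),\qquad n\ge1.
\end{equation}

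\subsection{The Average Cost Criterion}

The average cost of a policy is the upper limit, as $t\to\infty$, of its expected cost on $[0,t]$ divided by $t$. For this criterion we make the growth and stability assumptions of \cite{KLT}:
\begin{equation}\label{eq:AC}
h(n)\le Cn^p\ \text{ for some $C$ and integer $p\ge1$},\qquad \bar u>\bar\lambda+\bar\gamma .
\end{equation}
The subscript $\alpha=0$ refers to this criterion.

\begin{prop}\label{prop:avg}
Assume \eqref{eq:AC}.
\begin{enumerate}
\item Along some sequence $\alpha\downarrow0$, $y_\alpha$ converges pointwise to a solution $y_0$ of \eqref{eq:marg} with $\alpha=0$, and the policy $\mu_0=\psi_e(y_0)$ is average cost optimal.
\item If there is no cross traffic and $h(n)=h_1n$, then
\[
y_0(n,s,e)\le c'(\bar u)\max_{e'}\kappa_{e'}+\frac{h_1\,(n+b(s))}{\bar u-\bar\lambda},
\]
where $b\ge0$ depends only on the primary stream.
\item In the setting of part 2, suppose that some $e^*$ has $\mu_0(n,s,e^*)>0$ for all $n\ge1$ and $s$. Then $\mu_0$ is the only average cost optimal stationary policy.
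\end{enumerate}
\end{prop}

The proof is in the Appendix.

\section{Structure of the Optimal Policy}\label{sec:structure}

\subsection{The Lead Matrix}

Given a matrix $\delta:\cS\times\cS\to\Z^+\cup\{\infty\}$, define a relation on $\Z\times\cS$ by
\[
(n,i)\preceq_\delta(m,j)\iff m-n\ge\delta(i,j).
\]

\begin{defn}
The matrix $\delta$ is \emph{sustainable} if, whenever $x\preceq_\delta x'$, there is a coupling $(Z,Z')$ of $P(x,\cdot)$ and $P(x',\cdot)$ with $Z\preceq_\delta Z'$ almost surely. The \emph{lead matrix} $d$ is the entrywise minimum of all sustainable matrices. The stream is \emph{lead monotone} if $d(s,s+1)=0$ for all $s<L$.
\end{defn}

Since $P$ commutes with shifts, it suffices to check the pairs $x=(0,i)$, $x'=(\delta(i,j),j)$ with $\delta(i,j)$ finite. The matrix $d$ is itself sustainable, because $\preceq_d$ is the union of the sustainable relations. The matrix with zero diagonal and all other entries infinite is sustainable, so $d(s,s)=0$. Gluing two couplings along their common marginal shows that $(i,j)\mapsto\min_t\{d(i,t)+d(t,j)\}$ is sustainable. Hence $d$ satisfies the triangle inequality, and $\preceq_d$ is a preorder.

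We use the finite form of Strassen's theorem \cite{Strassen}; see \cite[Theorem 2.5]{Leskela}. Two finitely supported laws $p,p'$ have a coupling concentrated on a relation $\preceq$ if and only if
\begin{equation}\label{eq:strassen}
p(F)\le p'(\{z':z\preceq z'\text{ for some }z\in F\})
\end{equation}
for all subsets $F$ of the support of $p$. For a preorder this is equivalent to $p(U)\le p'(U)$ for all upper sets $U$, that is, sets for which $z\in U$ and $z\preceq z'$ imply $z'\in U$. This yields a familiar generator criterion (cf.\ Massey \cite{Massey}).

\begin{lem}\label{lem:upper}
Suppose that $\preceq_\delta$ is a preorder. Then $\delta$ is sustainable if and only if
\begin{equation}\label{eq:upper}
A\one_U(x)\le A\one_U(x')
\end{equation}
for all upper sets $U$ and all $x\preceq_\delta x'$ with $\one_U(x)=\one_U(x')$. It suffices to check a family of pairs that generates the preorder.
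\end{lem}

\begin{proof}
Sustainability means that $P(x,U)\le P(x',U)$ for all upper sets $U$ and all $x\preceq_\delta x'$, and these inequalities can be chained. If $\one_U(x)=\one_U(x')$, the inequality is \eqref{eq:upper}. Otherwise $x\notin U$ and $x'\in U$, so $P(x,U)\le1/2\le P(x',U)$.
\end{proof}

Although $\Z\times\cS$ is infinite, $d$ is easy to compute.

\begin{prop}\label{prop:algo}
Every finite entry of $d$ is at most $L(L-1)$. The matrix $d$ can be found by solving $O(L^6)$ maximum flow problems with $O(L)$ nodes each.
\end{prop}

\begin{proof}
Suppose that $d$ omits an integer $v\ge1$ but takes a larger finite value. Form $\delta$ by lowering every finite entry above $v$ by one. We show that $\delta$ is sustainable, which contradicts the minimality of $d$. If $d(i,j)<v$, the coupling for $d$ also works for $\delta$. If $v<k=d(i,j)<\infty$, each outcome $((a,i'),(k+a',j'))$ of the coupling for $d$ has a level difference $k'=k+a'-a$ with $k'\ge d(i',j')$ and $k'\ge v$. Whether $d(i',j')$ is above or below $v$, we get $k'-1\ge\delta(i',j')$. So the same coupling works after its second component is lowered by one level. The finite values of $d$ therefore form an interval starting at $0$. There are $L(L-1)$ off-diagonal entries, which gives the bound.

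Now start from $\delta=0$. While the required coupling fails to exist for some pair $(0,i)$, $(\delta(i,j),j)$, raise that entry by one, and set it to $\infty$ if it exceeds $L(L-1)$. The inequality $\delta\le d$ is preserved, since a pair with $\delta(i,j)=d(i,j)$ passes the test whenever $\delta\le d$. The procedure stops after at most $L^4$ increases, at a sustainable matrix, which must be $d$. Each round needs at most $L^2$ tests. Each test is a transportation feasibility problem between two sets of at most $2L$ points.
\end{proof}

\subsection{Monotonicity in the Phase}

We now state the main result. Its first part also contains monotonicity in the queue length, as the case $i=j$, $k=1$.

\begin{thm}\label{thm:main}
Fix a primary stream, phases $i,j$, and $k\in\Z^+$.
\begin{enumerate}
\item Suppose that $k\ge d(i,j)$. For every background, all costs, every $\alpha>0$ with $v_\alpha$ finite, and all $n\ge0$ and $e\in\cE$,
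\[
y_\alpha(n,i,e)\le y_\alpha(n+k,j,e)\qquad\text{and}\qquad\mu_\alpha(n,i,e)\le\mu_\alpha(n+k,j,e).
\]
The first inequality also holds for each $y_{\alpha,r}$. Under \eqref{eq:AC}, both hold for $\alpha=0$.
\item Suppose that $k<d(i,j)$, and let $\alpha>0$ and $\varepsilon>0$. There are a background with constant price and $\bar\gamma<\varepsilon$, and costs satisfying \eqref{eq:AC}, such that for some $n\ge1$ and $e\in\cE$,
\begin{equation}\label{eq:fail}
\mu_\alpha(n,i,e)=\bar u>0=\mu_\alpha(n+k,j,e).
\end{equation}
\item Suppose that $k<d(i,j)$. There are a background with a fluctuating price and no cross traffic, and costs satisfying \eqref{eq:AC} with $h$ linear, such that the average cost optimal stationary policy is unique and satisfies \eqref{eq:fail} for some $n\ge1$ and $e\in\cE$.
\end{enumerate}
In parts 2 and 3 the effort cost $c$ can be taken to be quadratic.
\end{thm}

In particular, $d$ does not depend on the choice of $\eta$. Taking $j=i+1$ and $k=0$ gives the following.

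\begin{cor}\label{cor:main}
Fix a primary stream and $\alpha>0$. The following are equivalent.
\begin{enumerate}
\item The stream is lead monotone.
\item For every constant-price background and all costs with $v_\alpha$ finite, the discounted cost optimal rate is non-decreasing in $s$.
\item For every background and all costs satisfying \eqref{eq:AC}, some average cost optimal stationary policy is non-decreasing in $s$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of part 1 of Theorem \ref{thm:main}]
We show by induction on $r$ that $y_{\alpha,r}(\cdot,\cdot,e)$ is non-decreasing for $\preceq_d$ on $\Z\times\cS$, for each $e$. This is clear for $r=0$. Assume it for $r$, and let $(n,i)\preceq_d(m,j)$. If $n\le0$, then $y_{\alpha,r+1}(n,i,e)=0\le y_{\alpha,r+1}(m,j,e)$.

If $n\ge1$, then $m\ge n$, and we compare the five terms of \eqref{eq:iter} at the two states. The first terms are ordered because $h$ is convex. The second and third are ordered because $\bar uy-\phi_e(y)$ and $\phi_e(y)$ are non-decreasing and $(n-1,i)\preceq_d(m-1,j)$. The fourth are ordered because $d$ is sustainable. The fifth term at $(n,i,e)$ is a combination of $y_{\alpha,r}(n+1,i,e)$ and the values $y_{\alpha,r}(n,i,e')$, with non-negative coefficients that do not depend on $(n,i)$. So the fifth terms are ordered as well.

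Let $r\to\infty$ and apply the non-decreasing map $\psi_e$. The case $\alpha=0$ follows from Proposition \ref{prop:avg}.
\end{proof}

The converse takes two steps. We first find a class of functions that detects every failure of $\preceq_d$. We then show that, up to increasing affine maps, each of them is a limit of marginal costs.

\subsection{A Separating Class of Functions}\label{sec:tests}

Fix $\alpha\ge0$. Consider bounded functions $f$ on $\{1,2,\dots\}\times\cS$ that are non-decreasing in $n$ and whose limit $f(\infty)=\lim_nf(n,s)$ does not depend on $s$. For $K\in\R$ and $\rho>0$ define
\begin{align*}
T_Kf(n,s)&=\min\{f(n,s),K\}+\sum_{l=0}^{n-1}2^{-l-1}\,(f(n-l,s)-K)^+,\\
R_\rho f&=\rho(\rho-A)^{-1}f=\frac{\rho}{\rho+\eta}\sum_{l\ge0}\Big(\frac{\eta}{\rho+\eta}\Big)^lP^lf .
\end{align*}
Both operators preserve the stated properties. By substitution, $g=T_Kf$ solves
\begin{equation}\label{eq:T}
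g(n,s)+(g(n,s)-K)^+-(g(n-1,s)-K)^+=f(n,s),
\end{equation}
where the last term on the left is omitted for $n=1$. The solution is unique, by recursion in $n$.

Let $\cF$ be the smallest class that contains the constants and is closed under the operations
\begin{equation}\label{eq:ops}
\theta f_1+(1-\theta)f_2,\qquad\min\{f,K\},\qquad T_Kf,\qquad R_\rho f
\end{equation}
for $0<\theta<1$, $K\in\R$ and $\rho>\alpha$. Each operation commutes with increasing affine maps, provided that $K$ is transformed too. Hence $\cF$ is closed under such maps, and therefore under sums.

\begin{prop}\label{prop:sep}
If $0\le k<d(i,j)$, then $f(n,i)>f(n+k,j)$ for some $f\in\cF$ and $n\ge1$.
\end{prop}

\begin{proof}
In this proof, extend each $f\in\cF$ by $-\infty$ to the levels $n\le0$. Let $\cU$ be the family of sets
\[
\{x\in\Z\times\cS:f(x+m)>K\},\qquad f\in\cF,\quad m\in\Z,\quad K<f(\infty).
\]
Each has the form $\{(n,s):n\ge a(s)\}$ with integers $a(s)$. The family is invariant under shifts, and constant functions give the sets $\{n\ge m\}$.

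Write $x\sqsubseteq x'$ if every member of $\cU$ that contains $x$ also contains $x'$. By the properties just listed, $\sqsubseteq$ equals $\preceq_\delta$ for a matrix $\delta$ with entries in $\Z^+\cup\{\infty\}$. Every $f\in\cF$ is non-decreasing for $\sqsubseteq$, as one sees by choosing $K$ between two values of $f$.

It suffices to show that $\delta$ is sustainable. Indeed, then $k<d(i,j)\le\delta(i,j)$, so some member of $\cU$ contains $(0,i)$ but not $(k,j)$. This says that $f(m,i)>K\ge f(m+k,j)$, where necessarily $m\ge1$.

\smallskip
\emph{Step 1. For each $U\in\cU$ there is $n_0\ge1$ such that, for every integer $m$, the indicator $\one_{U+m}$ is a uniform limit on $\{n\ge n_0\}$ of members of $\cF$.}

After a shift we may take $U=\{f>K\}=\{n\ge a(s)\}$. Put $n_0=\max_sa(s)$. The operator $T_K$ leaves $\min\{f,K\}$ unchanged and convolves $(f-K)^+$ with a geometric law. Thus, for $n\ge n_0$ and $r\ge1$,
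\[
2^r\big(T_K^rf(n,s)-K\big)=\sum_{l=0}^{n-a(s)}\binom{r+l-1}{l}2^{-l}\big(f(n-l,s)-K\big).
\]
The right side is a polynomial in $r$ of degree exactly $n-a(s)$, with positive leading coefficient. The functions
\[
g_r=\min\big\{1,\ 2^r\,r^{1/2-m}\,(T_K^rf-K)\big\}
\]
belong to $\cF$. As $r\to\infty$, on $\{n\ge n_0\}$ they tend to $1$ where $n-a(s)\ge m$ and to $0$ elsewhere. The convergence is uniform because $g_r\le1$ and $g_r$ is non-decreasing in $n$.

\smallskip
\emph{Step 2. The family $\cU$ is closed under finite unions and intersections.}

Given $U_1,U_2\in\cU$, take a common $n_0$ in Step 1. Choose $m$ so large that $U_1+m$ and $U_2+m$ lie strictly above level $n_0$. Adding two approximations gives $g\in\cF$ within $1/4$ of $\one_{U_1+m}+\one_{U_2+m}$ on $\{n\ge n_0\}$. At lower levels $g\le1/4$ by monotonicity, and $g(\infty)>3/2$. Hence
\[
(U_1\cup U_2)+m=\{g>1/2\}\in\cU,\qquad(U_1\cap U_2)+m=\{g>3/2\}\in\cU .
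\]

\smallskip
\emph{Step 3. If $x\sqsubseteq x'$ and $U\in\cU$, then $P(x,U)\le P(x',U)$.}

Choose $m$ so that $x+m$ and $x'+m$ have levels at least $n_0$, and take $g_r\to\one_{U+m}$ as in Step 1. For $\rho>\alpha$ we have $R_\rho g_r\in\cF$, so $R_\rho g_r(x+m)\le R_\rho g_r(x'+m)$. The Markov kernel $R_\rho$ never lowers the level and commutes with shifts. Letting $r\to\infty$ therefore gives $R_\rho\one_U(x)\le R_\rho\one_U(x')$. As $\rho\to\infty$,
\[
R_\rho\one_U=\one_U+\rho^{-1}A\one_U+O(\rho^{-2}).
\]
If $\one_U(x)=\one_U(x')$, we obtain $A\one_U(x)\le A\one_U(x')$, which is the claim. Otherwise $x\notin U$ and $x'\in U$, and $P(x,U)\le1/2\le P(x',U)$.

\smallskip
\emph{Step 4. The matrix $\delta$ is sustainable.}

Let $x\sqsubseteq x'$, and let $F$ be a non-empty subset of the support of $P(x,\cdot)$. Let $F'$ consist of those $z'$ in the support of $P(x',\cdot)$ for which no $z\in F$ has $z\sqsubseteq z'$. By \eqref{eq:strassen} we must show that $P(x,F)\le1-P(x',F')$, and we may assume that $F'$ is non-empty. For $z\in F$ and $z'\in F'$, choose $U_{zz'}\in\cU$ containing $z$ but not $z'$. By Step 2, the set $U=\bigcup_{z\in F}\bigcap_{z'\in F'}U_{zz'}$ belongs to $\cU$. It contains $F$ and misses $F'$. Step 3 now gives
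\[
P(x,F)\le P(x,U)\le P(x',U)\le1-P(x',F').\qedhere
\]
\end{proof}

\subsection{Construction of the Background}

We let one background state perform each operation in \eqref{eq:ops}. To organize this, consider finite rooted trees in which every node has a \emph{value}, a function of $(n,s)$. Each leaf has the constant value $0$ or $1$. The other nodes are of the four types in Table \ref{tab:nodes}. A waiting node is allowed only if the value of its child has supremum less than $1/2$. The value of a tree is the value of its root.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Type & Values of children & Value of node & Jump rates to children\\
\hline
Mixing, $0<\theta<1$ & $f_1,\ f_2$ & $\theta f_1+(1-\theta)f_2$ & $\theta u^2,\ (1-\theta)u^2$\\
Clipping & $f$ & $\min\{f,1/2\}$ & $\sqrt u$\\
Spreading & $f$ & $T_{1/2}f$ & $u$\\
Waiting, $\beta>0$ & $f$ & $\beta(\alpha+\beta-A)^{-1}f$ & $\beta$\\
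\hline
\end{tabular}
\caption{Node types. The last column gives the background rates used below.}
\label{tab:nodes}
\end{table}

Only the threshold $1/2$ appears in the table, and this is what allows the price to be constant. The next lemma shows that nothing is lost.

\begin{lem}\label{lem:tree}
For $f\in\cF$ and $K\in\R$, the function $\frac12+a(f-K)$ is the value of a tree for all sufficiently small $a>0$.
\end{lem}

\begin{proof}
Every constant in $[0,1]$ is the value of a tree. Suppose that $b_0+a_0f$ is the value of a tree, where $a_0>0$. Mix it, with weight $\theta$, with the constant $\big(\frac12-\theta(b_0+a_0K)\big)/(1-\theta)$, which lies in $(0,1)$ for small $\theta$. The result is $\frac12+\theta a_0(f-K)$. So the lemma holds for $f$ as soon as one increasing affine image of $f$ is the value of a tree.

This is true of constants, and we use induction over the operations \eqref{eq:ops}. For a convex combination, mix $\frac12+af_1$ and $\frac12+af_2$ with a common small $a$. For $\min\{f,K\}$ or $T_Kf$, put a clipping or spreading node above $\frac12+a(f-K)$. For $R_\rho f$, take $K>\sup f$ and put a waiting node with $\beta=\rho-\alpha$ above $\frac12+a(f-K)$. Its value is $(\beta/\rho)\big(\frac12+a(R_\rho f-K)\big)$.
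\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem \ref{thm:main}]
In part 3 put $\alpha=0$. By Proposition \ref{prop:sep} and Lemma \ref{lem:tree}, there are a tree with value $f^*$ and a level $n^*\ge1$ such that
\begin{equation}\label{eq:root}
f^*(n^*,i)>\tfrac12>f^*(n^*+k,j).
\end{equation}

\emph{Step 1. The model.} Let $u$ be a large integer. Merge the leaves of value $0$ into one state $\lo$, and the leaves of value $1$ into one state $\hi$. Let $\cE$ consist of $\lo$, $\hi$ and the internal nodes. An internal node jumps to its children at the rates in Table \ref{tab:nodes}. The state $\hi$ jumps to $\lo$ at rate $u^{-2}$, and $\lo$ jumps to the root at rate $u^{-6}$. Some leaf has value $1$, since otherwise $f^*=0$. Hence the chain is irreducible. Take
\[
\bar u=u,\qquad c(\mu)=\tfrac12\big(\mu+\mu^2/u^3\big).
\]
Set $\kappa_e=1$ and $\gamma_e=0$, with the exceptions listed here along with the holding costs:
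\begin{align*}
\text{Part 2:}&\qquad h(n)=\alpha(n-u)^+,\qquad\gamma_{\hi}=u^3;\\
\text{Part 3:}&\qquad h(n)=n/u,\qquad\kappa_{\hi}=2,\qquad\kappa_{\lo}=u^{-2}.
\end{align*}
The balance equation at $\lo$ shows that $\hi$ has stationary probability at most $u^{-4}$. Thus $\bar\gamma\le1/u$, and \eqref{eq:AC} holds for large $u$. Moreover,
\begin{equation}\label{eq:phi}
\big|\phi_e(y)-u\,(y-\kappa_e/2)^+\big|\le1/u .
\end{equation}
Both $\phi_e(y)$ and $\psi_e(y)$ vanish exactly when $y\le\kappa_e/2$, and $\psi_e(y)=u$ when $y\ge\kappa_e(1/2+u^{-2})$.

Write $y_e=y_\alpha(\cdot,\cdot,e)$. By part 1, $y_e$ is non-negative and non-decreasing in $n$. In part 2 we have $\Delta h\le\alpha$, so induction in \eqref{eq:iter} gives $y_e\le1$. In part 3, Proposition \ref{prop:avg} gives $y_e(n,s)\le1+o(1)$ for fixed $(n,s)$ as $u\to\infty$. We may therefore pass to a subsequence of $u$ along which $y_e\to z_e$ pointwise for every $e$, with $0\le z_e\le1$. In both parts $\Delta h(n)\to0$ for fixed $n$. We show that $z_e$ is the value of node $e$ on the levels $n\ge1$.

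\smallskip
\emph{Step 2. The leaves in part 2.} The left side of \eqref{eq:marg} is non-negative. At $e=\lo$ this gives $(\alpha-A)z_{\lo}\le0$ in the limit. Since $(\alpha-A)^{-1}$ is a positive operator on bounded functions, $z_{\lo}=0$.

For $\hi$, let $m(n)=\min_sy_{\hi}(n,s)$, which is non-decreasing. At a minimizing phase we have $Ay_{\hi}\ge0$. Since $\phi_{\hi}$ has slope at most $u$, equation \eqref{eq:marg} at that phase gives, for $n\ge1$,
\[
u\,[m(n)-m(n-1)]+\alpha m(n)\ \ge\ \alpha\one_{\{n>u\}}+u^3[m(n+1)-m(n)]-u^{-2}.
\]
As $0\le m\le1$, it follows that $m(n+1)-m(n)=O(u^{-2})$, uniformly in $n\ge1$. The same inequality at $n=u+1$ then gives $m(u+1)\ge1-O(1/u)$. Subtracting $u$ increments yields $m(1)\ge1-O(1/u)$. Hence $z_{\hi}=1$.

\smallskip
\emph{Step 3. The leaves in part 3.} At $e=\lo$, divide \eqref{eq:marg} by $u$ and use \eqref{eq:phi}. In the limit $z_{\lo}(n,s)=z_{\lo}(n-1,s)$ for all $n\ge1$, so $z_{\lo}=0$. At $e=\hi$, take $n=1$ and a phase $s$ that minimizes $y_{\hi}(1,s)$. For large $u$,
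\[
\phi_{\hi}(y_{\hi}(1,s))\ge u^{-1}-u^{-2}y_{\hi}(1,s)>0 .
\]
Thus $y_{\hi}(1,s)>\kappa_{\hi}/2=1$, and $z_{\hi}=1$.

We also need uniqueness of the optimal policy. For every $s$, equation \eqref{eq:marg} gives
\[
\phi_{\lo}(y_{\lo}(1,s))\ge u^{-1}-(\eta+1)\,y_{\lo}(1,s).
\]
For large $u$ this excludes $y_{\lo}(1,s)\le\kappa_{\lo}/2=u^{-2}/2$. Hence $\mu_0(n,s,\lo)>0$ for all $n\ge1$ and $s$, and part 3 of Proposition \ref{prop:avg} applies.

\smallskip
\emph{Step 4. The internal nodes.} Put $Jf(n,s)=(f(n,s)-\frac12)^+-(f(n-1,s)-\frac12)^+$, where $f(0,s)=0$. At an internal node $e$, equations \eqref{eq:marg} and \eqref{eq:phi} give, for each fixed $(n,s)$,
\begin{equation}\label{eq:node}
u\,Jy_e=\sum_{e'\ne e}G_{ee'}(y_{e'}-y_e)+(A-\alpha)y_e+o(1).
\end{equation}
Because $y_e$ is non-decreasing in $n$, we have two facts:
\begin{equation}\label{eq:J}
Jy_e\ge0,\qquad\text{and}\qquad Jy_e(n,s)=0\text{ for large $u$ if }z_e(n,s)<\tfrac12 .
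\end{equation}
Denote the children of $e$ by $e_1,e_2$, or by $e_1$ if there is only one.
\begin{itemize}
\item \emph{Mixing.} Dividing \eqref{eq:node} by $u^2$ gives $z_e=\theta z_{e_1}+(1-\theta)z_{e_2}$.
\item \emph{Clipping.} Dividing by $u$ gives $Jz_e=0$, so $z_e\le\frac12$. Dividing by $\sqrt u$ and using \eqref{eq:J} gives $z_e\le z_{e_1}$, with equality wherever $z_e<\frac12$. Hence $z_e=\min\{z_{e_1},\frac12\}$.
\item \emph{Spreading.} Dividing by $u$ gives $z_e+Jz_e=z_{e_1}$. By \eqref{eq:T}, $z_e=T_{1/2}z_{e_1}$.
\item \emph{Waiting.} By induction from the leaves, $\sup z_{e_1}<\frac12$. The first fact in \eqref{eq:J} gives $(\alpha+\beta-A)z_e\le\beta z_{e_1}$, so $z_e\le\beta(\alpha+\beta-A)^{-1}z_{e_1}<\frac12$. By the second fact, the left side of \eqref{eq:node} is eventually zero at each point. Hence $z_e=\beta(\alpha+\beta-A)^{-1}z_{e_1}$.
\end{itemize}
Induction from the leaves shows that $z_e=f^*$ at the root. The price there is $1$. For large $u$ in the subsequence, \eqref{eq:root} therefore gives \eqref{eq:fail}, with $n=n^*$ and $e$ the root.
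\end{proof}

\section{Explicit Conditions and Examples}\label{sec:mmpp}

Let the primary stream be an MMPP with $L\ge2$ and $\lambda_1\le\dots\le\lambda_L$. Its phase process is stochastically monotone exactly when the following two conditions hold \cite{KK}:
\begin{align}
\sum_{t\le r}Q_{s+1,t}&\le\sum_{t\le r}Q_{st}&&(1\le r<s<L),\label{eq:D}\\
\sum_{t\ge r}Q_{st}&\le\sum_{t\ge r}Q_{s+1,t}&&(2\le s+1<r\le L).\label{eq:U}
\end{align}
We compare \eqref{eq:U} with a relaxed version, in which the gap between arrival rates may cover a deficit:
\begin{equation}\label{eq:Uprime}
\sum_{t\ge r}Q_{st}\le\sum_{t\ge r}Q_{s+1,t}+(\lambda_{s+1}-\lambda_s)\qquad(2\le s+1<r\le L).
\end{equation}

\begin{prop}\label{prop:mmpp}
For an MMPP as above:
\begin{enumerate}
\item Conditions \eqref{eq:D} and \eqref{eq:U} imply lead monotonicity.
\item If $Q_{1L}\ge\lambda_L-\lambda_1$, then \eqref{eq:D} and \eqref{eq:Uprime} imply lead monotonicity and $d(L,1)\le1$. The optimal policies in part 1 of Theorem \ref{thm:main} then satisfy
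\begin{equation}\label{eq:interlace}
\mu(n,1,e)\le\mu(n,2,e)\le\dots\le\mu(n,L,e)\le\mu(n+1,1,e).
\end{equation}
\item If the arrival rates are distinct, lead monotonicity implies \eqref{eq:D} and \eqref{eq:Uprime}.
\item If $\sum_{t>s}Q_{st}<\lambda_{s+1}-\lambda_s$ for all $s<L$, lead monotonicity is equivalent to stochastic monotonicity.
\end{enumerate}
\end{prop}

\begin{proof}
We use Lemma \ref{lem:upper} throughout.

For part 1, take the product order, given by $\delta(i,j)=0$ for $i\le j$ and $\delta(i,j)=\infty$ otherwise. The pairs $x,x+1$ pass the test by shift invariance, so consider $(0,s)$ and $(0,s+1)$. If both lie in an upper set $U$, then \eqref{eq:upper} follows from \eqref{eq:D}. If neither does, it follows from \eqref{eq:U} and $\lambda_s\one_U(1,s)\le\lambda_{s+1}\one_U(1,s+1)$.

For part 2, take the lexicographic order, given by $\delta(i,j)=0$ for $i\le j$ and $\delta(i,j)=1$ otherwise. Its non-trivial upper sets are
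\[
V_{m,r}=\{(n,t):n>m\}\cup\{(m,t):t\ge r\}.
\]
Up to shifts, it is generated by the pairs $(0,s),(0,s+1)$ and the pair $(0,L),(1,1)$. For a pair of the first kind, the sets $V_{0,r}$ with $r\le s$ give exactly \eqref{eq:D}, and those with $r>s+1$ give exactly \eqref{eq:Uprime}. The sets $V_{1,r}$ require only $\lambda_s\le\lambda_{s+1}$, and the other sets impose nothing. For the last pair, the only non-trivial requirements come from $V_{1,r}$ with $r\ge2$. They read $\lambda_L\le\lambda_1+\sum_{t\ge r}Q_{1t}$ and follow from the hypothesis.

For part 3, the upper set $\{n\ge1\}$ shows that $d(i,j)=0$ implies $\lambda_i\le\lambda_j$, and hence $i\le j$. So $\preceq_d$ is contained in the lexicographic order, and each $V_{m,r}$ is an upper set for $\preceq_d$. Applying \eqref{eq:upper} to $V_{0,r}$ and $(0,s)\preceq_d(0,s+1)$ gives \eqref{eq:D} and \eqref{eq:Uprime}.

In part 4 the rates are distinct, so it remains to derive \eqref{eq:U} from lead monotonicity. Suppose that $i>j$ and $(0,i)\preceq_d(1,j)$. The set $V_{1,j+1}$ gives $\lambda_i\le\lambda_j+\sum_{t>j}Q_{jt}$, contrary to the hypothesis. Thus $d(i,j)\ge2$ for all $i>j$. It follows that $\{n\ge2\}\cup\{(n,t):n\in\{0,1\},\ t\ge r\}$ is an upper set for $\preceq_d$. For this set and the pair $(0,s),(0,s+1)$ with $s+1<r$, inequality \eqref{eq:upper} is \eqref{eq:U}.
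\end{proof}

By part 1, Theorem \ref{thm:main} contains \cite[Theorem 3.4]{KLT}. The first two examples show that the improvement is strict, already without cross traffic or prices.

\begin{ex}
Let $L\ge3$ and take any $\lambda_1<\dots<\lambda_L$. Set every off-diagonal entry of $Q$ equal to $\lambda_L-\lambda_1$, and then increase $Q_{1L}$ by $\lambda_2-\lambda_1$. Condition \eqref{eq:U} fails at $s=1$, $r=L$. Part 2 of Proposition \ref{prop:mmpp} still applies, so \eqref{eq:interlace} holds.
\end{ex}

\begin{ex}
Let $(\lambda_1,\lambda_2,\lambda_3)=(1,3,4)$ and, for $\sigma>0$,
\[
Q=\sigma\begin{bmatrix}-5&1&4\\2&-5&3\\1&1&-2\end{bmatrix}.
\]
Since $Q_{13}>Q_{23}$, the phase process is never stochastically monotone. By part 2, the stream is lead monotone for $3/4\le\sigma\le2$. At $\sigma=1$ the required inequalities are strict, so they hold on an open set of parameters. By parts 3 and 4, the stream is not lead monotone for $\sigma>2$ or $\sigma<1/3$. Unlike stochastic monotonicity, the condition thus depends on the speed of modulation.
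\end{ex}

\begin{ex}
For $L\ge3$, a cyclic phase process $1\to2\to\dots\to L\to1$ violates \eqref{eq:D} at $s=L-1$, $r=1$. So for every MMPP with this cycle and $\lambda_1<\dots<\lambda_L$, suitable costs and light cross traffic produce a non-monotone discounted cost optimal policy. This complements the numerical Example 3.2 of \cite{KLT}.

A renewal stream with Erlang interarrival times also has a cyclic phase process, with an arrival at each step $L\to1$. Here the pair $(n,s)$ moves to its lexicographic successor at a constant rate. The lexicographic order is therefore sustainable, and \eqref{eq:interlace} holds.
\end{ex}

\section{Conclusions}\label{sec:conclusions}

The lead matrix determines which comparisons of optimal service rates between phases hold for all costs and all independent backgrounds. For an MMPP, the resulting condition is implied by stochastic monotonicity. The two agree when the arrival rates are distinct and the modulation is slow, but they differ in general.

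Two questions are left open. The first is the exact condition for a stream with no cross traffic and a constant price. The second is whether cross traffic alone suffices for the average cost converse. In both settings lead monotonicity is sufficient. Our counterexamples use backgrounds with widely separated rates, and we have not bounded their number of states. It would be useful to know how far the condition can be relaxed when the background is restricted.

\section{Appendix}

We prove Proposition \ref{prop:avg} by the standard vanishing discount method (cf.\ \cite{FKZ,KLT}), with explicit bounds on the marginal cost.

Let $\mathcal Q$ be the generator of the finite irreducible chain $(s,e)$. Its Poisson equation provides $b\ge0$ such that $\ell(n,s,e)=n+b(s,e)$ satisfies $(A+B)\ell=\bar\lambda+\bar\gamma$. Without cross traffic, $b$ can be taken to be a function of $s$ determined by the primary stream. Put $\epsilon=\bar u-\bar\lambda-\bar\gamma>0$ and $\bar\kappa=\max_e\kappa_e$.

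\paragraph{Bounds on the marginal cost.} Suppose that a function $\bar y\ge0$, defined for $n\ge0$, satisfies
\begin{equation}\label{eq:super}
\Delta h(n)+(A+B)\bar y(n)\le\phi_e(\bar y(n))-\phi_e(\bar y(n-1)),\qquad n\ge1 .
\end{equation}
If $y_{\alpha,r}\le\bar y$, then \eqref{eq:iter} gives $(\alpha+\nu)y_{\alpha,r+1}\le\nu\bar y$. By induction, $y_\alpha\le\bar y$ for every $\alpha>0$.

In general, take $\bar y=C_1(\ell+n_0)^{p+1}$. For $y\ge0$ we have $\bar uy-\bar\kappa c(\bar u)\le\phi_e(y)\le\bar uy$. So \eqref{eq:super} holds if
\[
\bar u\,[\bar y(n)-\bar y(n-1)]-(A+B)\bar y(n)\ge Cn^p+\bar\kappa c(\bar u).
\]
The jumps of $\ell$ are bounded, so the left side equals $C_1\big[(p+1)\epsilon(\ell+n_0)^p+O((\ell+n_0)^{p-1})\big]$. The inequality follows on taking first $n_0$ and then $C_1$ large.

If $h(n)=h_1n$, we may instead take $\bar y=\bar\kappa c'(\bar u)+h_1\ell/\epsilon$. On the range of this function each $\phi_e$ has slope $\bar u$, so both sides of \eqref{eq:super} equal $h_1\bar u/\epsilon$. Part 2 thus follows from part 1.

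\paragraph{Proof of part 1.} For any function $v$ with differences $y(n)=v(n)-v(n-1)$,
\begin{equation}\label{eq:split}
(A+B)v(n,s,e)=\mathcal Qv(n,s,e)+\sum_tq_s(1,t)\,y(n+1,t,e)+\gamma_e\,y(n+1,s,e).
\end{equation}
By \eqref{eq:dcoe} at $n=0$ and the bound on $y_\alpha$, the vector $\xi_\alpha=(\alpha-\mathcal Q)v_\alpha(0,\cdot)$ is bounded uniformly in $\alpha$. We have $v_\alpha(0,\cdot)=\int_0^\infty\exp(-\alpha t)\exp(t\mathcal Q)\xi_\alpha\,dt$, and $\exp(t\mathcal Q)$ converges exponentially fast to a matrix with equal rows. Hence $\alpha v_\alpha(0,\cdot)$ and the oscillation of $v_\alpha(0,\cdot)$ are bounded uniformly in $\alpha$.

Fix a state $x_0$ of level $0$. Along some sequence $\alpha\downarrow0$, we get $v_\alpha-v_\alpha(x_0)\to w$ and $\alpha v_\alpha\to g$ pointwise, where $g$ is a constant. The function $w$ is bounded below and grows polynomially. Its differences $y_0=\lim y_\alpha$ satisfy \eqref{eq:marg} with $\alpha=0$, and
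\begin{equation}\label{eq:acoe}
g=h(n)-\phi_e(y_0)+(A+B)w .
\end{equation}
The number of arrivals is dominated by a Poisson process, so Dynkin's formula applies to $w$. Under $\mu_0$, the expected cost on $[0,t]$ from state $x$ is therefore $gt+w(x)-\mathbb E_x w(X_t)$, where $X_t$ is the state at time $t$. The average cost of $\mu_0$ is thus at most $g$. On the other hand, by the Abelian theorem for non-negative costs, every policy has average cost at least $\limsup_{\alpha\downarrow0}\alpha v_\alpha(x)\ge g$. Hence $\mu_0$ is optimal.

\paragraph{Proof of part 3.} The chain controlled by $\mu_0$ is irreducible. Indeed, it can reach any phase at an arbitrarily high level, move the background to $e^*$, serve down to any level, and then move the background to any state.

By part 2, $y_0=O(1+n)$. Equations \eqref{eq:split} and \eqref{eq:acoe} then give $\mathcal Qw(n,\cdot)=O(1+n)$. Since $\mathcal Q$ is irreducible, the oscillation of $w(n,\cdot)$ is also $O(1+n)$. So $w$ changes by $O(1+n)$ in any transition from level $n$.

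Let $\mu$ be an optimal stationary policy, with generator $\mathcal L$ and cost rate $\chi=h+\kappa_ec(\mu)$. Its average cost is finite and $h$ is unbounded, so its time-averaged state distributions are tight. A limit point $\pi$ is a stationary distribution, and $\sum_x\pi(x)\chi(x)\le g$ by Fatou's lemma. In particular, $\pi$ has a finite mean level.

For every $M$, the function $\min\{w,M\}$ is bounded, so $\sum_x\pi(x)\,\mathcal L\min\{w,M\}(x)=0$. Its jumps are dominated by those of $w$. Dominated convergence gives $\sum_x\pi(x)\mathcal Lw(x)=0$, and hence
\[
\sum_x\pi(x)\,\big[\chi(x)+\mathcal Lw(x)-g\big]\le0 .
\]
By \eqref{eq:acoe} each bracket is non-negative, and by strict convexity of $c$ it vanishes only if $\mu(x)=\mu_0(x)$. So $\mu=\mu_0$ on the support of $\pi$. This support is closed under $\mu$, and therefore under $\mu_0$. By irreducibility it is the whole state space. \hfill$\square$

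\end{document}
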